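# Transformed Samplers Can Fail on Targets That Mix Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformed sampler works in the latent space of a learned map. Its control variates remove the part of the test function that a dictionary of Hermite polynomials represents there. One may hope that a good enough map makes this succeed on every target that is easy to sample. We show that it does not. For every $\varepsilon>0$ and every large $d$ we construct an isotropic target on $\mathbb R^d$ with a smooth positive density and with Poincaré and Cheeger constants bounded independently of $d$. Random-walk Metropolis has spectral gap at least $c_\varepsilon/d$ on it, the same order as on a standard Gaussian. Yet for every exact map, from a latent space of any dimension, the Hermite polynomials of degree up to $c_\varepsilon d/\log^3d$ explain at most a fraction $\varepsilon$ of the total variance of the coordinates. The bound extends to importance sampling from inexact maps, to all hypercontractive references, and to pruned Hermite dictionaries with $\exp(d^{1/2-o(1)})$ terms of arbitrary degree. The degree is optimal up to the logarithm, because degree $O(d)$ suffices for every target of bounded kurtosis, however multimodal. As a consequence, no flow with Lipschitz constant below $c_\varepsilon(d/\log^3d)^{1/2}$ approximates the target much better than a point mass does.

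## 1 INTRODUCTION

Control variates lower the variance of Markov chain Monte Carlo (MCMC) estimates by adding terms with known mean. The ideal term comes from the Poisson equation of the sampler, which can be solved only for special kernels (Dellaportas and Kontoyiannis, 2012; Titsias et al., 2025). Liu, Titsias and Dellaportas (2026) showed how to use these kernels on a general target $\pi$. They train a map $T$ that carries a Gaussian to $\pi$, run a Gaussian-invariant sampler in the latent space, and expand the pulled-back test function in Hermite polynomials. With an exact map, the remaining variance comes from the part of the expansion that lies outside the dictionary.

Their experiments show large gains for accurate flows and small gains when the flow leaves a neck or a seam between modes. This raises a question that precedes any choice of architecture or training objective. A target has infinitely many exact maps, and they give very different expansions. If the target has no bottleneck, so that ordinary MCMC mixes fast, does at least one of these maps make a small dictionary effective? For strongly log-concave targets the answer is yes, by the contraction theorem of Caffarelli (2000).

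We show that in general the answer is no, already for the posterior mean, and we determine the size of the failure up to a logarithmic factor. Theorem 4.1 gives targets with dimension-free isoperimetry on which a dictionary of degree $c\,d/\log^3d$ gains almost nothing, whatever the map. Theorem 4.6 shows that degree $O(d)$ removes almost all the variance of any target with bounded kurtosis. In the worst case, therefore, fast-mixing targets are nearly as hard for this method as mixtures of exponentially many isolated modes.

The theorem also separates functional inequalities from transport. Lipschitz images of a Gaussian satisfy a Poincaré inequality. Corollary 4.3 shows that the converse fails even approximately. There is an isotropic measure with bounded Poincaré constant whose Wasserstein distance from every measure with log-Sobolev constant below $c\,d/\log^3d$ is nearly $\sqrt d$ or more.

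Our target is a smoothed uniform distribution on a flat torus that winds through $\mathbb R^d$. A lattice makes the torus wind so much that it resembles an error-correcting code. On its own, this part gives a Poincaré bound of order $\log d$. A sparse linear mask, applied across $O(\log d)$ copies, removes the logarithm and preserves the resemblance.

Section 2 recalls the estimators and Section 3 covers earlier work. Section 4 states the results and builds the target. Section 5 discusses their scope. All proofs are in Appendix S1.

## 2 BACKGROUND

### 2.1 Transformed control variates

Let $\rho$ be a reference distribution on a latent space $\mathcal Z$, and let $T:\mathcal Z\to\mathbb R^d$ be measurable. An *importance weight* for $T$ is a probability density $w$ with respect to $\rho$ such that $T_\#(w\rho)=\pi$. The map is *exact* if $w\equiv1$. We do not require $T$ to be injective or continuous.

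We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a scalar or vector function. The test function is $F(x)=x$ and the target is centered. We report the sum $\sigma^2_\infty$ of the asymptotic variances of the $d$ components.

A *dictionary* $\mathcal K$ is a finite set of orthonormal eigenfunctions of the reference kernel, and $\Pi_{\mathcal K}$ is the projection on their span. Consider an exact map and a latent chain with nonnegative eigenvalues. Examples are the transformed Gaussian-invariant (TGI) samplers with step size in $(0,1]$ and transport elliptical slice sampling (TESS). Proposition 5.1 of Liu et al. (2026) gives, for every choice of coefficients,

$$
\sigma^2_\infty\ \ge\ \|T\|^2-\|\Pi_{\mathcal K}T\|^2. \tag{1}
$$

For self-normalized importance sampling (SNIS) the map need not be exact. If $w$ and $wT$ are square-integrable, their Appendix S1.4.1 gives, with the optimal coefficients,

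$$
\sigma^2_\infty=\|wT\|^2-\|\Pi_{\mathcal K}(wT)\|^2. \tag{2}
$$

The first term of (2) is the variance without control variates.

### 2.2 Isoperimetry and hypercontractive references

The *Poincaré constant* of $\pi$ is the least $C$ such that $\mathrm{Var}_\pi(g)\le C\,\pi(|\nabla g|^2)$ for all smooth $g$. The *log-Sobolev constant* is the least $C$ such that $\mathrm{Ent}_\pi(g^2)\le2C\,\pi(|\nabla g|^2)$. The *Cheeger constant* is the infimum of $\pi^+(A)/\min\{\pi(A),1-\pi(A)\}$, where $\pi^+$ denotes boundary measure. A target is *isotropic* if it has mean zero and identity covariance.

A *hypercontractive reference* is a distribution $\rho$ together with a reversible Markov semigroup $Q_t=e^{-t\mathcal L}$ such that

$$
\langle g,Q_tg\rangle_\rho\le\|g\|_{L^{1+e^{-t}}(\rho)}^2\qquad\text{for all }t>0\text{ and }g\in L^2(\rho). \tag{3}
$$

We write $\Pi_K$ for the spectral projection of $\mathcal L$ on $[0,K]$. For a diffusion, (3) follows from $\mathrm{Ent}_\rho(g^2)\le2\langle g,\mathcal Lg\rangle_\rho$ (Gross, 1975).

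The main example is the standard Gaussian in any dimension, where $\Pi_K$ projects on the polynomials of degree at most $K$ (Nelson, 1973). We also use independent fair bits, where it projects on the Walsh polynomials of degree at most $K$ (Bonami, 1970). The circle, sphere and Gamma references of Liu et al. (2026), the last with shape at least $1/2$, qualify after their generators are rescaled.

## 3 RELATED WORK

Dimension-free Lipschitz maps from a Gaussian are known for strongly log-concave targets and several classes of perturbations (Caffarelli, 2000; Kim and Milman, 2012; Fathi, Mikulincer and Shenfeld, 2024; Stéphanovitch, 2026). Mikulincer and Shenfeld (2024) bound the mean derivative of a map from Wiener space to an isotropic log-concave target. Any bound of this kind gives a low-degree expansion, since

$$
\|T-\Pi_KT\|^2\le\frac1K\,\mathbb E\|\nabla T\|_{\mathrm F}^2. \tag{4}
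$$

Bizeul and Klartag (2025) study polynomial approximation under log-concave measures directly. Lee et al. (2021) ask which well-behaved distributions admit well-conditioned flows, and construct such flows for smooth strongly log-concave targets.

The lower bounds for flows that we know of rest on separated modes (Koehler, Mehta and Risteski, 2021; Salmona et al., 2022), on the topology of the support (Cornish et al., 2020), or on tails (Jaini et al., 2020; see Dudarov and Mikulincer, 2026, for manifolds). Separated modes also slow down MCMC. The other obstructions concern exact or increasingly accurate transport. Our target has no bottleneck, and its obstruction survives an error comparable to the size of the target.

Several ingredients are borrowed. Lovett and Viola (2012) used hypercontractivity to show that a noise-stable map cannot sample a good code, and our lower bound follows that scheme. Their targets are disconnected, and the main work here is to reconcile the obstruction with a dimension-free spectral gap. That a quotient by a lattice or code has a large gap when the dual has no short vectors is the mechanism behind the nonembeddability theorems of Khot and Naor (2006). The mask is the parity-check matrix of an expander code (Sipser and Spielman, 1996). Adding a row code to a column code gives a dual tensor code, as used by Panteleev and Kalachev (2022). The upper bound relies on correlated sampling (Kleinberg and Tardos, 2002), which Kindler et al. (2008) used to build partitions with small boundary.

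## 4 LIMITS OF TRANSFORMED CONTROL VARIATES

### 4.1 Main Result

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that the following holds for all sufficiently large $d$, with*

$$K_d=c_\varepsilon\,d/\log^3d.$$

*There is an isotropic target $\pi=e^{-U}$ on $\mathbb R^d$, with $U$ smooth and $\nabla^2U\preceq C_\varepsilon I$, that has these three properties.*

*(i) Its Poincaré constant is at most $C_\varepsilon$ and its Cheeger constant is at least $c_\varepsilon$. Random-walk Metropolis with proposal $\mathcal N\big(x,\frac{\varepsilon}{200d}I\big)$ has spectral gap at least $c_\varepsilon/d$.*

*(ii) For every hypercontractive reference, every map $T$ and every importance weight $w$ with $wT\in L^2(\rho)$,*

$$\|\Pi_{K_d}(wT)\|^2\le\varepsilon\,\|wT\|^2.$$

*(iii) For a Gaussian reference of any dimension, every exact map $T$, and every set $\mathcal K$ of at most $\exp(c_\varepsilon\sqrt{K_d})$ Hermite polynomials of arbitrary degrees,*

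$$\|\Pi_{\mathcal K}T\|^2\le\varepsilon\,\|T\|^2.$$

The target and the test function are fixed first. The reference, the map and the dictionary may all depend on them, with no limit on the cost of finding them. Independent draws from $\pi$ have $\sigma_\infty^2=d$, and the next result says that the control variates cannot do appreciably better.

**Corollary 4.2.** *Let $\pi$ be the target of Theorem 4.1.*

*(i) For any exact map, the TGI samplers with step size in $(0,1]$ and TESS satisfy $\sigma_\infty^2\ge(1-\varepsilon)d$. This holds whenever the Hermite dictionary has degree at most $K_d$ or size at most $\exp(c_\varepsilon\sqrt{K_d})$.*

*(ii) For any map with $w,wT\in L^2(\rho)$, a Hermite dictionary of degree at most $K_d$ reduces the variance of SNIS by a factor of at most $1/(1-\varepsilon)$, and $\sigma_\infty^2\ge(1-\varepsilon)(d-C_\varepsilon)$.*

A constant map is at Wasserstein distance $\sqrt d$ from an isotropic target. Flows with moderate derivatives barely improve on it.

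**Corollary 4.3.** *Let $\pi$ be the target of Theorem 4.1, and let $\nu$ be either*

*(a) the image of a standard Gaussian of any dimension under a Sobolev map $S$ with $\mathbb E\|\nabla S\|_{\mathrm F}^2\le\varepsilon K_d\,d$, for instance a $\sqrt{\varepsilon K_d}$-Lipschitz map; or*

*(b) a distribution with log-Sobolev constant less than $\varepsilon K_d$.*

*Then $W_2(\nu,\pi)\ge(\sqrt{1-\varepsilon}-\sqrt\varepsilon)\sqrt d$.*

### 4.2 Construction of the Target

The first ingredient is a sparse matrix whose transpose has no sparse null vector.

**Lemma 4.4.** *For every $\alpha\in(0,1)$ there is $\alpha'>0$ such that, for all large $n$, there is a matrix $M\in\{0,1\}^{n\times m}$ with $m\le\alpha n$ and the following properties. Every row has at most $3$ ones. Every column has at most $8/\alpha$ ones. Every nonzero $u\in\mathbb R^n$ with $M^\top u=0$ has at least $\alpha'n$ nonzero entries.*

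We use it with the parameters

$$
\delta=\frac\varepsilon{200},\quad
\alpha=\frac{\delta^2}{8\log(10/\delta)},\quad
n=\Big\lceil\frac{2\cdot10^4\log d}{\alpha'\delta^2}\Big\rceil,\quad
N=\Big\lfloor\frac d{2n}\Big\rfloor,\quad
k=\Big\lfloor\frac{\delta^2N}{8\log d}\Big\rfloor. \tag{5}
$$

The second ingredient is a lattice $\Gamma\subset\mathbb R^k$ of covolume one with

$$
|\chi|^2\ge k/18\qquad\text{for all nonzero }\chi\in\Gamma. \tag{6}
$$

It exists by the Minkowski–Hlawka theorem. Let $\mathbb B=\mathbb R^k/2\pi\Gamma^*$, where $\Gamma^*$ is the dual lattice. The characters of this torus are $v\mapsto e^{i\langle\chi,v\rangle}$ for $\chi\in\Gamma$. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

Given $\chi_1,\dots,\chi_N\in\Gamma$, define an $N\times n$ array of angles by

$$
\phi_{ar}(b,\theta)=\langle\chi_a,b_r\rangle+(M\theta_a)_r\in\mathbb T,
\qquad b\in\mathbb B^n,\quad\theta\in(\mathbb T^m)^N. \tag{7}
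$$

The map $(b,\theta)\mapsto\phi$ is a group homomorphism.

To choose the $\chi_a$, let $q(\chi)\propto e^{-|\chi|^2/2}$ be the discrete Gaussian on $\Gamma$. Its Fourier transform $\hat q(v)=\sum_\chi q(\chi)e^{i\langle\chi,v\rangle}$ is nonnegative on $\mathbb B$. Put

$$
\Psi(b)=\sum_{s\in\{-1,0,1\}^n\setminus\{0\}}2^{-|s|_0}\,\hat q(s\cdot b),
\qquad s\cdot b=\sum_rs_rb_r, \tag{8}
$$

where $|s|_0$ counts the nonzero entries of $s$. The coefficients in (8) sum to less than $2^n$.

**Proposition 4.5.** *For large $d$ there are $\chi_1,\dots,\chi_N\in\Gamma$ such that*

$$
\sum_{a=1}^N\langle\chi_a,t\rangle^2\le64N|t|^2\qquad\text{for all }t\in\mathbb R^k, \tag{9}
$$

$$
\frac1{Nn}\sum_{a,r}\cos\phi_{ar}(b,\theta)\le3\delta+\Psi(b)\qquad\text{for all }b,\theta. \tag{10}
$$

Fix such a choice and draw $(b,\theta)$ uniformly. Let $X\in\mathbb R^d$ consist of the $2Nn$ numbers $\sqrt2\cos\phi_{ar}$ and $\sqrt2\sin\phi_{ar}$, followed by zeros. Let $R$ be an independent centered Gaussian vector with independent coordinates. Its first $2Nn$ coordinates have variance $\delta$. The others, fewer than $2n$ in number, have variance one. **The target $\pi$ is the law of**

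$$
Y=\sqrt{1-\delta}\,X+R. \tag{11}
$$

Inequality (10) says that two points of the torus can have a large inner product only if some signed sum of their $b$-coordinates nearly agrees. Hypercontractivity makes this very unlikely for two correlated latent points, under any map.

Inequality (9) yields the spectral gap. A character that depends on $\theta$ oscillates along a column of $M$. A character that does not depend on $\theta$ involves at least $\alpha'n$ of the $b_r$, and this factor $n$ pays for the ratio $N/k\asymp\log d$.

### 4.3 A Matching Upper Bound

**Theorem 4.6.** *For all $\varepsilon>0$ and $\mu\ge1$ there is a constant $C(\varepsilon,\mu)$ with the following property. Let $\pi$ be a centered distribution with a density on $\mathbb R^d$ and $\pi(|x|^4)\le\mu\,\pi(|x|^2)^2<\infty$. Then there is an exact map $T$ from $\mathcal N(0,I_d)$, bijective up to null sets, such that*

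$$\|T-\Pi_KT\|^2\le\varepsilon\|T\|^2\qquad\text{for }K\ge C(\varepsilon,\mu)\,d.$$

An isotropic target with Poincaré constant $C$ has $\pi(|x|^4)\le d^2+4Cd$, so the theorem applies to it. Consider the smallest degree at which some exact map explains a fixed fraction of the variance. For large enough $C$, its worst-case value over these targets lies between constant multiples of $d/\log^3d$ and $d$.

## 5 PRACTICAL CONSIDERATIONS

**Diagnostics.** Liu et al. (2026) assess a map by the effective sample size of its weights, the largest weight and a Fisher divergence. An exact smooth map, such as the Knothe–Rosenblatt map, is perfect by all three measures. On our target its control variates are still ineffective. The residual variance of the dictionary therefore has to be measured separately, and a large residual need not indicate poor training.

**Pruning.** Theorem 4.1(iii) shows that selecting polynomially many Hermite terms of high degree does not help. This part is specific to the Gaussian reference. Suppose instead that the reference is the law of $(b,\theta,R)$ and the map is the non-injective map (11). Then $O(d)$ Fourier and linear functions represent $Y$ exactly. A reference adapted to the target can thus save a stretched-exponential factor in dictionary size.

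**Scope.** For the chains we treat exact maps, which is the setting of (1). With an inexact map, the acceptance probabilities in the control variate carry information about the score, and Theorem 4.1 does not cover that estimator. It does not cover Stein control variates either. The constants have not been optimized, and the result is asymptotic in $d$.

## 6 CONCLUSION

Fast mixing does not guarantee a map under which a low-degree dictionary is useful. Dimension-free isoperimetry lowers the worst-case degree by at most a factor of order $\log^3d$. Any general guarantee for transformed control variates, or for well-conditioned flows, must therefore use more about the target than its spectral gap.

We leave two questions open. One is whether the logarithmic factor is needed. The other is whether the target can have a Hessian bounded from below as well as from above.

---

# Supplementary Materials

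## S1 PROOFS

### S1.1 Notation and cited results

In S1.2–S1.7 the parameters are those of (5), constants $c,C$ depend at most on $\varepsilon$, and $d$ is large in terms of $\varepsilon$. We put

$$K=\frac k{12n},$$

so that $K\asymp d/\log^3d$. We take $c_\varepsilon$ small enough that $K_d\le K$. Integrals over a torus are with respect to its uniform probability measure, and $\|\cdot\|_p$ is the $L^p$ norm.

Apart from (1), (2) and hypercontractivity, we use five published results.

- **(R1)** For $k\ge2$ some lattice of covolume one in $\mathbb R^k$ has no nonzero point in the open centered ball of volume one (Minkowski–Hlawka; see Cassels, 1959). This ball has squared radius at least $k/(2\pi e)$, which gives (6).
- **(R2)** The length of a shortest nonzero vector of a lattice in $\mathbb R^k$, times the covering radius of its dual, is at most $k/2$ (Banaszczyk, 1993).
- **(R3)** A complete weighted manifold with nonnegative Bakry–Émery curvature and Poincaré constant $P$ has Cheeger constant at least $c/\sqrt P$, with $c$ universal (Ledoux, 2004; see also Milman, 2009).
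- **(R4)** Suppose the target has Cheeger constant $\psi$, and random-walk Metropolis with proposal $\mathcal N(x,hI)$ accepts with probability at least $p$ from every point. Then its spectral gap is at least $c\,p^2\min\{1,p^2h\psi^2\}$, with $c$ universal (Andrieu et al., 2024).
- **(R5)** The orthonormal Hermite polynomials $h_j$ on $\mathbb R$ satisfy $\|h_j\|_1\le Cj^{-1/4}$ for $j\ge1$ under $\mathcal N(0,1)$ (Larsson-Cohn, 2002).

We also need three standard consequences of Poisson summation. First, $\sum_{\chi\in\Gamma}e^{-|\chi|^2/2}=(2\pi)^{k/2}\sum_{y\in\Gamma^*}e^{-2\pi^2|y|^2}$, so

$$
q(0)\le e^{-k/2}. \tag{S1}
$$

Second, $t\mapsto\sum_\chi e^{-|\chi-t|^2/2}$ has positive Fourier coefficients and is therefore largest at $t=0$. Completing the square gives

$$
\mathbb E_{\chi\sim q}\,e^{\langle\chi,t\rangle}\le e^{|t|^2/2}. \tag{S2}
$$

Third, $f(v)=\sum_\chi\sqrt{q(\chi)}\,e^{i\langle\chi,v\rangle}$ is a periodized Gaussian on $\mathbb B$, so $f>0$. By Parseval's identity,

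$$
\int f=\sqrt{q(0)},\qquad\int f^2=1,\qquad
\hat q(v-v')=\int f(v+y)f(v'+y)\,dy. \tag{S3}
$$

### S1.2 Proof of Lemma 4.4

This is the usual expander argument. Let $m_0=\lfloor\alpha n/2\rfloor$. Each row picks three of $m_0$ columns, independently and uniformly, and has ones in the columns it picked.

Suppose that $M^\top u=0$ and that $u$ has support $S$ of size $j\ge1$. Every column that meets $S$ must meet it in at least two rows, so $S$ meets at most $3j/2$ columns. Hence at least $3j/2$ of its $3j$ picks repeat an earlier pick. For fixed $S$ with $3j\le m_0$, this has probability at most $2^{3j}(3j/m_0)^{3j/2}$. Multiplying by $\binom nj\le(en/j)^j$ gives

$$
\Big\{8e\,(3n/m_0)^{3/2}(j/n)^{1/2}\Big\}^j\le3^{-j}\qquad\text{for }j\le\alpha'n,
$$

if $\alpha'$ is small enough in terms of $\alpha$. These bounds sum to less than one, so some $M$ has the required null space.

Now split each column into columns with at most $\ell=\lceil3n/m_0\rceil\le8/\alpha$ ones. This leaves at most $m_0+3n/\ell\le\alpha n$ columns. It keeps the number of ones in each row, and it can only shrink the null space of $M^\top$. ∎

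### S1.3 Proof of Proposition 4.5

Draw $\chi_1,\dots,\chi_N$ independently from $q$.

**The bound (9).** Let $t$ be a unit vector and $g\sim\mathcal N(0,1)$. By (S2),

$$
\mathbb E\,e^{\langle\chi,t\rangle^2/4}=\mathbb E\,e^{g\langle\chi,t\rangle/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2.
$$

So $\sum_a\langle\chi_a,t\rangle^2>16N$ has probability at most $(\sqrt2e^{-4})^N$. Take a union bound over a $1/2$-net of the sphere with at most $5^k\le5^N$ points. An operator norm is at most twice its maximum on such a net. Hence (9) fails with probability at most $(5\sqrt2e^{-4})^N\le1/4$.

**One point.** Call $b$ *good* if $\Psi(b)\le1$. This notion does not depend on the draws, and (10) is trivial when $b$ is not good.

Fix a good $b$ and $u\in\mathbb T^n$, and put $\tau=\tanh\delta$. By convexity, $e^{\delta x}\le e^{\delta^2/2}(1+\tau x)$ for $|x|\le1$. Expanding the cosines into exponentials gives

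$$
\mathbb E\prod_{r=1}^n\big\{1+\tau\cos(\langle\chi,b_r\rangle+u_r)\big\}
=\sum_{s\in\{-1,0,1\}^n}(\tau/2)^{|s|_0}e^{is\cdot u}\,\hat q(s\cdot b)\le1+\Psi(b)\le2.
$$

Apply this with $u=M\theta_a$ for each $a$. By independence and Markov's inequality, for fixed good $b$ and fixed $\theta$,

$$
\mathbb P\Big(\frac1{Nn}\sum_{a,r}\cos\phi_{ar}(b,\theta)>\delta\Big)\le2^Ne^{-\delta^2Nn/2}. \tag{S4}
$$

**All points.** By (R2) and (6), $\mathbb B$ is the image of a Euclidean ball of radius $14\sqrt k$. It is therefore covered by $(1+448\sqrt k/\delta)^k\le d^k$ sets of diameter at most $\delta/8$. Their products cover $\mathbb B^n$. From each product that contains a good point we select one.

For $\theta$ we use a grid with $\lceil3\pi/\delta\rceil\le10/\delta$ equally spaced values per coordinate. By (5), the event in (S4) occurs for some selected $b$ and some grid point $\theta$ with probability at most

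$$
d^{kn}\,(10/\delta)^{\alpha nN}\,2^N\,e^{-\delta^2Nn/2}\le e^{-\delta^2Nn/8}\le\frac14.
$$

Fix draws for which (9) holds and none of these events occurs. Replace an arbitrary good $b$ by its selected point. Each $b_r$ moves by a vector $t_r$ with $|t_r|\le\delta/8$, and (9) gives $N^{-1}\sum_a|\langle\chi_a,t_r\rangle|\le\delta$. Next round $\theta$ to the grid. Each coordinate moves by at most $\delta/3$, so each angle moves by at most $\delta$. The average of the cosines at $(b,\theta)$ is therefore at most $3\delta$. ∎

### S1.4 Proof of Theorem 4.1(i)

The array $\phi$ is uniform on the image $\mathbb G$ of the homomorphism (7). This is a closed connected subgroup of $\mathbb T^{Nn}$, and we give it the induced flat metric. Let $E\subset\mathbb R^{Nn}$ be its tangent space and $P_E$ the orthogonal projection on $E$. The characters of $\mathbb G$ are the functions $e^{i\langle j,\phi\rangle}$ with $j=(j_{ar})\in\mathbb Z^{Nn}$. They diagonalize the Laplacian, with eigenvalues $|P_Ej|^2$.

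Write $j_a=(j_{ar})_{r\le n}$ and $\xi_r=\sum_aj_{ar}\chi_a\in\Gamma$. Then

$$
\langle j,\phi\rangle=\sum_r\langle\xi_r,b_r\rangle+\sum_a\langle M^\top j_a,\theta_a\rangle. \tag{S5}
$$

**Spectral gap of the torus.** We show that every nonconstant character has eigenvalue at least $\alpha/8$.

Suppose first that $M^\top j_a\ne0$ for some $a$. By integrality, $|\langle j_a,g\rangle|\ge1$ for some column $g$ of $M$. The array that equals $g$ in row $a$ and vanishes elsewhere lies in $E$ and has squared norm at most $8/\alpha$. Hence $|P_Ej|^2\ge\alpha/8$.

Suppose next that $M^\top j_a=0$ for all $a$. By (S5), some $\xi_r$ is nonzero. Moreover $\sum_rM_{rl}\xi_r=0$ for every column index $l$. Apply Lemma 4.4 to a coordinate of $\mathbb R^k$ in which some $\xi_r$ is nonzero. It shows that at least $\alpha'n$ of the $\xi_r$ are nonzero, so (6) gives

$$\sum_r|\xi_r|^2\ge\alpha'nk/18.$$

The array $u_{ar}=\langle\chi_a,\xi_r\rangle$ lies in $E$. It satisfies $\langle j,u\rangle=\sum_r|\xi_r|^2$, and $|u|^2\le64N\sum_r|\xi_r|^2$ by (9). Therefore

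$$
|P_Ej|^2\ge\frac{\langle j,u\rangle^2}{|u|^2}\ge\frac{\alpha'nk}{1152N}\ge1.
$$

The last step uses $k\ge\delta^2N/(16\log d)$ and the choice of $n$.

**Isoperimetry.** The product of $\mathbb G$ with standard Gaussian space has nonnegative curvature and Poincaré constant at most $8/\alpha$. By (R3) its Cheeger constant is at least $c\sqrt\alpha$. The vector $Y$ is a $2$-Lipschitz function on this product, so both bounds pass to $\pi$ up to universal factors.

**Isotropy.** If $j\ne0$ has at most two nonzero entries, then $M^\top j_a\ne0$ for some $a$, because $\alpha'n>2$. The corresponding character has mean zero. Hence the first $2Nn$ coordinates of $X$ are centered and orthonormal, and $Y$ is isotropic.

**Smoothness and the Metropolis gap.** The target is a compactly supported mixture of translates of a Gaussian with covariance $\Sigma\succeq\delta I$. So $U$ is smooth. The Hessian $\nabla^2U$ equals $\Sigma^{-1}$ minus a conditional covariance matrix, and thus $\nabla^2U\preceq I/\delta$.

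For $z\sim\mathcal N(0,\delta I/d)$ it follows that $U(x+z)-U(x)\le\langle\nabla U(x),z\rangle+|z|^2/(2\delta)$. By the symmetry of $z$, the acceptance probability from $x$ is at least $\frac12\mathbb E\,e^{-|z|^2/(2\delta)}\ge\frac12e^{-1/2}$. Now (R4) gives a gap of at least $c/d$. ∎

### S1.5 Proof of Theorem 4.1(ii)

We prove a version for randomized maps, which is also needed below.

**Proposition S1.1.** *Let $Z\sim\rho$ for a hypercontractive reference, and let $W=w(Z)\ge0$ with $\mathbb EW=1$. Let $Y$ be a random vector whose law under the tilted measure $W\cdot\mathbb P$ is $\pi$, and suppose $WY\in L^2$. Then*

$$\big\|\Pi_K\,\mathbb E[WY\mid Z]\big\|^2\le\varepsilon\,\|WY\|^2.$$

Part (ii) is the case $Y=T(Z)$.

**Two correlated copies.** Given $(Z,Y)$, draw $\omega=(b,\theta,R)$ from its conditional law given $Y$ in the model (11). Then (11) holds, and under $W\cdot\mathbb P$ the variable $\omega$ has the law specified in Section 4.2.

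Let $t=1/K$ and draw $Z'$ from $Q_t(Z,\cdot)$, independently of $\omega$ given $Z$. Draw $\omega'$ from the conditional law of $\omega$ given that the latent point is $Z'$, using fresh randomness. For $g=g(Z,\omega)$ write $g'=g(Z',\omega')$ and $\bar g=\mathbb E[g\mid Z]$. Then $\mathbb E\langle g,g'\rangle=\langle\bar g,Q_t\bar g\rangle_\rho$. Since $Q_t\succeq e^{-1}\Pi_K$,

$$
\|\Pi_K\bar g\|^2\le e\,\mathbb E\langle g,g'\rangle. \tag{S6}
$$

Put $\vartheta=\tanh(t/2)\ge1/(3K)$, so that $1/(1+e^{-t})=\vartheta+(1-\vartheta)/2$. For scalar $g\ge0$, hypercontractivity (3) and the inequalities of Jensen and Hölder give

$$
\mathbb E[gg']\le\|g\|_{1+e^{-t}}^2\le\|g\|_1^{2\vartheta}\,\|g\|_2^{2-2\vartheta}. \tag{S7}
$$

**Lemma S1.2.** *Let $V=V(Z,\omega)$ satisfy $0\le V\le W$, and let $H\ge\max\{1,\|V\|_2\}$ be finite. Then $\|\Pi_K\overline{VX}\|^2\le11\,\delta dH^2$.*

*Proof.* Since (7) is a homomorphism, (10) gives

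$$
\langle X,X'\rangle=2\sum_{a,r}\cos\phi_{ar}(b-b',\theta-\theta')\le d\,\{3\delta+\Psi(b-b')\}. \tag{S8}
$$

Fix a nonzero $s\in\{-1,0,1\}^n$, and for $y\in\mathbb B$ put $g_y=Vf(s\cdot b+y)$. Under $W\cdot\mathbb P$ the point $s\cdot b$ is uniform on $\mathbb B$. By (S3),

$$
\|g_y\|_1\le\sqrt{q(0)},\qquad\int\|g_y\|_2^2\,dy=\mathbb EV^2\le H^2.
$$

Using (S3), (S7), Jensen's inequality and (S1), we obtain

$$
\mathbb E\big[VV'\,\hat q(s\cdot b-s\cdot b')\big]
=\int\mathbb E[g_yg_y']\,dy
\le q(0)^\vartheta H^{2-2\vartheta}
\le e^{-k/(6K)}H^2=e^{-2n}H^2.
$$

Summing over $s$ gives $\mathbb E[VV'\Psi(b-b')]\le2^ne^{-2n}H^2\le\delta H^2$. Also $\mathbb E[VV']\le H^2$. By (S6) and (S8), $\|\Pi_K\overline{VX}\|^2\le4e\,\delta dH^2$. ∎

*Proof of Proposition S1.1.* Let $A=\{|R|\le2\sqrt{\delta d}\}$. Under $W\cdot\mathbb P$, the vector $R$ is Gaussian with covariance at most $I$, and $|R|^2$ has mean at most $2\delta d$. Gaussian concentration gives $\mathbb E[W1_{A^c}]\le e^{-\delta d/6}$. On $A$ we have $|Y|\ge\frac34\sqrt d$, because $|X|^2=2Nn>d-2n$ and $\delta\le1/200$.

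Set $V=W1_A$ and $H=2\|WY\|/\sqrt d$. Then $\|V\|_2\le H$. Also $H\ge1$, since $\|WY\|\ge\mathbb E[W|Y|]\ge\sqrt d/2$. Decompose

$$
WY=\sqrt{1-\delta}\,VX+VR+g,\qquad g=W1_{A^c}Y.
$$

Lemma S1.2 controls the first term. The second has norm at most $2\sqrt{\delta d}\,H$.

For the third, the Cauchy–Schwarz inequality under $W\cdot\mathbb P$ gives $\|g\|_1\le\sqrt d\,e^{-\delta d/12}$, and $\|g\|_2\le\sqrt d\,H$. By (S6), and (S7) applied to $|g|$,

$$
\|\Pi_K\bar g\|^2\le e\,dH^2e^{-\delta d/(18K)}\le\delta dH^2,
$$

because $d/K\to\infty$. Adding the three bounds,

$$
\|\Pi_K\overline{WY}\|\le(\sqrt{11}+3)\sqrt{\delta d}\,H\le13\sqrt\delta\,\|WY\|.
$$

Finally $169\,\delta\le\varepsilon$. ∎

### S1.6 Proof of Theorem 4.1(iii)

We approximate each Hermite polynomial in $L^1$ by a low-degree polynomial in binary digits, and then apply Lemma S1.2 to the reference formed by these digits.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathcal F_L$ be generated by the first $L$ binary digits of each $\Phi(z_l)$, where the $z_l$ are the latent coordinates. These digits are independent fair bits.

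**One coordinate.** We claim that

$$
\sup_j\big\|h_j-\mathbb E[h_j\mid\mathcal F_L]\big\|_1\le C\,2^{-L/12}. \tag{S9}
$$

The atoms of $\mathcal F_L$ are intervals $I$ of Gaussian mass $2^{-L}$. Let $h_I$ be the mean of $h=h_j$ on $I$. Writing $h(x)-h(y)$ as an integral of $h'$ and averaging over $x,y\in I$ gives

$$
\int_I|h-h_I|\,\varphi\le2\int_I|h'(u)|\min\{2^{-L},\Phi(-|u|)\}\,du.
$$

The minimum is at most $C2^{-L/4}\varphi(u)^{3/4}$. Sum over $I$ and apply the Cauchy–Schwarz inequality. The norm in (S9) is then at most $C2^{-L/4}\|h_j'\|_2=C2^{-L/4}\sqrt j$. By (R5) it is also at most $Cj^{-1/4}$. The geometric mean of these bounds with weights $1/3$ and $2/3$ proves (S9).

Moreover $c_0:=\sup_{j\ge1}\|h_j\|_1<1$. Indeed, each of these norms is less than $\|h_j\|_2=1$, and they tend to zero by (R5).

**The dictionary.** Let $J=\exp(c_1\sqrt K)$, with $c_1$ a small universal constant, and suppose $|\mathcal K|\le J$. Choose integers $\Lambda,L=O(\log J)$ such that $c_0^\Lambda\le1/J$ and $C\Lambda2^{-L/12}\le1/J$. For small $c_1$ we have $\Lambda L\le K$.

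For $H_\kappa=\prod_lh_{\kappa_l}(z_l)$, define $g_\kappa=\mathbb E[H_\kappa\mid\mathcal F_L]$ if $\kappa$ has at most $\Lambda$ nonzero entries, and $g_\kappa=0$ otherwise. In both cases

$$
\|H_\kappa-g_\kappa\|_1\le1/J. \tag{S10}
$$

In the first case, replace one factor at a time and use (S9), noting that all factors have $L^1$ norm at most one. In the second case, $\|H_\kappa\|_1\le c_0^\Lambda$.

Take $W=1$ and $Y=T(Z)$, and draw $\omega$ as in S1.5. Then $T=\sqrt{1-\delta}\,\bar X+\bar R$, with $|\bar X|\le\sqrt d$ and $\|\bar R\|^2\le2\delta d$. By (S10),

$$
\sum_{\kappa\in\mathcal K}\big|\mathbb E[\bar X(H_\kappa-g_\kappa)]\big|^2\le d/J\le\delta d.
$$

Let $X^{\circ}$ be the projection of $\bar X$ on the polynomials of degree at most $K$ in the digits that generate $\mathcal F_L$. Apply Lemma S1.2 with these digits as the latent variable and $V=H=1$. It gives $\|X^\circ\|^2\le11\delta d$.

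Each nonzero $g_\kappa$ depends on at most $\Lambda L\le K$ digits. Hence $\mathbb E[\bar Xg_\kappa]=\mathbb E[X^\circ g_\kappa]=\mathbb E[X^\circ H_\kappa]$. By Bessel's inequality, $\sum_\kappa|\mathbb E[\bar Xg_\kappa]|^2\le11\delta d$. Altogether,

$$
\|\Pi_{\mathcal K}T\|\le(\sqrt{11}+1+\sqrt2)\sqrt{\delta d}\le\sqrt{\varepsilon d},
$$

and $\|T\|^2=d$. ∎

### S1.7 Proofs of Corollaries 4.2 and 4.3

**Corollary 4.2.** Insert Theorem 4.1(ii) and (iii) into (1), and Theorem 4.1(ii) into (2). For the last claim, the Poincaré inequality gives

$$
\|wT\|^2\ge\pi(|x|)^2=d-\mathrm{Var}_\pi(|x|)\ge d-C_\varepsilon.\qquad∎
$$

**Corollary 4.3.** In case (a), (4) gives $\|S-\Pi_KS\|^2\le\varepsilon d$. Couple $Z$ with $Y\sim\pi$ so that $\|Y-S(Z)\|=W_2(\nu,\pi)$. By Proposition S1.1 with $W=1$,

$$
\|Y-(\Pi_KS)(Z)\|^2\ge d-\|\Pi_K\mathbb E[Y\mid Z]\|^2\ge(1-\varepsilon)d.
$$

The triangle inequality gives the claim.

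In case (b), convolution with $\mathcal N(0,sI)$ increases the log-Sobolev constant by at most $s$ and moves $\nu$ by at most $\sqrt{sd}$ in $W_2$. We may therefore assume that $\nu$ has a smooth positive density. Let $\mathcal L$ be the operator of the Dirichlet form $\varepsilon K\,\nu(|\nabla g|^2)$. By Gross's theorem, $\nu$ is then a hypercontractive reference. The identity map $S$ satisfies

$$\|S-\Pi_KS\|^2\le\langle S,\mathcal LS\rangle_\nu/K=\varepsilon d,$$

and the argument of case (a) applies. ∎

### S1.8 Proof of Theorem 4.6

Scale so that $\pi(|x|^2)=1$, let $\rho=\mathcal N(0,I_d)$, and fix a small $\zeta>0$. Partition the ball of radius $\zeta^{-1/2}$ into sets of diameter at most $\zeta$, and add its complement, which has mass at most $\zeta$. This gives cells $A_1,\dots,A_J$ with $J\le C_1^d$, where $C_1$ depends only on $\zeta$. Choose $s>0$ with $\sqrt2\,sC_1\le\zeta^2$.

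**A random map.** Let $(y_i,u_i,\tau_i)$ be a Poisson process of unit intensity on $\mathbb R^d\times\mathbb R_+\times\mathbb R_+$, with independent marks $X_i\sim\pi$. Let $p_z$ be the density of $\mathcal N(z,s^2I)$. Among the indices with $u_i\le p_z(y_i)$, let $i(z)$ be the one with the smallest $\tau_i$. Put $S(z)=X_{i(z)}$.

If $\Delta$ is the total variation distance between $p_z$ and $p_{z'}$, then $\mathbb P\{i(z)=i(z')\}=(1-\Delta)/(1+\Delta)$. Consequently

$$
\mathbb P\{i(z)\ne i(z')\}\le\frac{|z-z'|}s,\qquad
\mathbb P\{i(z)=i(z')\}\le\int\sqrt{p_zp_{z'}}=e^{-|z-z'|^2/(8s^2)}. \tag{S11}
$$

**Its degree is low.** Let $K=\lceil9d/(s\zeta)^2\rceil$, and let $Z,Z'$ be standard Gaussian vectors with correlation $e^{-1/K}$. For each realization of $S$, the Hermite expansion gives

$$
\mathbb E_{Z,Z'}|S(Z)-S(Z')|^2\ge2(1-e^{-1})\|S-\Pi_KS\|^2\ge\|S-\Pi_KS\|^2.
$$

Distinct marks have mean squared distance $2$, and $\mathbb E|Z-Z'|\le\sqrt{2d/K}$. By (S11),

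$$
\mathbb E\|S-\Pi_KS\|^2\le\frac{2\sqrt{2d/K}}s\le\zeta.
$$

**Its law is close to the target.** Let $\nu=S_\#\rho$, so that $\mathbb E\nu=\pi$. By (S11), two independent Gaussian points receive the same index with probability

$$p\le\{1+1/(2s^2)\}^{-d/2}\le(\sqrt2s)^d.$$

The marks are independent, so $\mathrm{Var}\,\nu(A_j)\le p\,\pi(A_j)$. Hence

$$\mathbb E\sum_j|\nu(A_j)-\pi(A_j)|\le\sqrt{Jp}\le\zeta.$$

Couple $\nu$ and $\pi$ so that the two cell labels agree as often as possible. Averaged over $S$, the two points lie in the same bounded cell except with probability $2\zeta$. The fourth moment of their distance is at most $16\mu$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,W_2^2(\nu,\pi)\le\zeta^2+4\sqrt{2\mu\zeta}.$$

Some realization of $S$ therefore yields a polynomial map $P=\Pi_KS$ and a coupling of $Z\sim\rho$ with $Y\sim\pi$ such that

$$\|Y-P(Z)\|^2\le2\big(\zeta+\zeta^2+4\sqrt{2\mu\zeta}\big).$$

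**An exact bijection.** Partition the latent space into countably many Borel sets $B_i$ on each of which $P$ varies by at most $\zeta$. Partition the target space into cubes $D_j$ of diameter at most $\zeta$. Since $\rho$ and $\pi$ have no atoms, we can split $B_i$ into sets $B_{ij}$ and $D_j$ into sets $D_{ij}$ with

$$\rho(B_{ij})=\pi(D_{ij})=\mathbb P(Z\in B_i,\,Y\in D_j).$$

Let $T$ carry each $B_{ij}$ onto $D_{ij}$ by an isomorphism of measure spaces. Then $T$ is exact and bijective up to null sets, and

$$
\|T-\Pi_KT\|\le\|T-P\|\le\|Y-P(Z)\|+2\zeta.
$$

The right side is at most $\sqrt\varepsilon$ once $\zeta$ is small enough in terms of $\varepsilon$ and $\mu$. The left side can only decrease for larger $K$. ∎
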